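\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Worst-case spectra of Metropolis-Hastings reversiblizations]{On worst-case spectra of Metropolis-Hastings reversiblizations and error-correcting codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix an irreducible proposal generator $Q$ on a finite set, and let $M_1$ and $M_2$ be the two Metropolis-Hastings generators studied by Choi and Huang. We ask how small the $k$-th eigenvalue of $-M_1$ or $-M_2$ can be made by the choice of target. For $M_2$ the answer comes from coding theory. Regard a jump of $Q$ as noise, and let $\eps_k$ be the least maximal error rate of a code with $k$ codewords. The infimum over targets lies between $\eps_k/210$ and $4\eps_k$, for every $Q$ and every $k$. Both constants tend to one if the size of the code may differ from $k$ by a growing factor. For $M_1$ and reversible $Q$ we give an exact formula in terms of sparse induced subgraphs. Two examples follow. For product proposals, the largest number of slow modes of $M_2$ grows at the Shannon capacity of the proposal. For random walk proposals with unit edge rates, it is the packing number of the graph, while for $M_1$ it is the independence number.
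\end{abstract}

\maketitle

\section{Introduction}

To a proposal generator $Q$ and a target $\mu$, \cite{CH20} attach two $\mu$-reversible generators. The classical one, $M_1$, keeps the smaller of the two probability flows across each edge. Its mirror image $M_2$, which goes back to \cite{Choi20}, keeps the larger. They compare the two chains for a given target, and related reversiblizations have since been studied by \cite{Zan20} and \cite{CW23}, among others. Their Proposition 5.1 contains a fact of another kind: for an independence proposal, all non-zero eigenvalues of $-M_2$ are at least $1$, \emph{whatever the target}. This suggests a question which, to our knowledge, has not been considered. Given an arbitrary proposal, how small can an adversary who chooses the target make the $k$-th eigenvalue? Equivalently, how many slow modes can a target create?

We show that for $M_2$ this is the problem of communicating over the proposal, viewed as a noisy channel. Up to universal constants, the worst $k$-th eigenvalue equals the error rate of the best code with $k$ codewords, and nearly worst targets concentrate on such a code. No reversibility of $Q$ is needed. A second form of the result is precise enough to transfer Shannon's theorem, and its Gaussian refinement, to the spectrum of $M_2$. For $M_1$ and a reversible proposal we obtain an exact and quite different answer.

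The main step is the inequality $\eps_k(L)\le 210\,\lambda_k(L)$, valid for every reversible generator $L$ and every $k$. For $k=2$ it follows, with constant $1$, from the ergodic coefficient of \cite{Dob56}; see also \cite{Rag16}. For larger $k$ the closest work is on higher-order Cheeger inequalities. \cite{LGT14} construct $k$ disjointly supported functions with Rayleigh quotients $O(k^6)\lambda_k$, which implies our inequality with a factor $O(k^6)$. A sharp higher-order Cheeger inequality with exactly $k$ sets was recently obtained by \cite{Li26}. No theorem on disjointly supported functions can give a constant independent of $k$, since the noisy hypercube forces a loss of order $\log k$ there \citep[Section 4.4]{LGT14}. We use the spectral embedding and its isotropy as in \cite{LGT14}, and, like \cite{Li26}, we take one or two objects from each cluster. What lets us keep all $k$ codewords at constant cost is a fixed point argument that chooses the Euclidean structure of the embedding.

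Section \ref{sec:def} contains the definitions. We treat $M_1$ in Section \ref{sec:M1}, and $M_2$, our main subject, in Section \ref{sec:M2}. Section \ref{sec:ex} applies the results to product proposals and to random walks on graphs.

\section{Metropolis-Hastings generators and codes}\label{sec:def}

Throughout, $\X$ is a set with $n\ge2$ elements and $Q$ is an irreducible Markov generator on $\X$. A \emph{target} is a strictly positive probability distribution $\mu$ on $\X$. For a generator $L$ and $x\notin B$ we write $L(x,B)=\sum_{y\in B}L(x,y)$. If $L$ is $\mu$-reversible, we denote the eigenvalues of $-L$ by $0=\lambda_1(L)\le\dots\le\lambda_n(L)$ and its Dirichlet form by
$$\cE_L(f)=\frac12\sum_{x\ne y}\mu(x)L(x,y)(f(x)-f(y))^2 .$$

\begin{definition}[The two generators and their worst-case spectra]
The $\mu$-reversible generators $M_1=M_1(Q,\mu)$ and $M_2=M_2(Q,\mu)$ have off-diagonal entries
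$$M_1(x,y)=\min\Big\{Q(x,y),\frac{\mu(y)}{\mu(x)}Q(y,x)\Big\},\qquad M_2(x,y)=\max\Big\{Q(x,y),\frac{\mu(y)}{\mu(x)}Q(y,x)\Big\}.$$
For $j=1,2$ and $1\le k\le n$ we set
$$\Lambda_k^{(j)}(Q):=\inf_{\mu}\lambda_k\big(M_j(Q,\mu)\big),$$
where the infimum runs over all targets.
\end{definition}

\begin{definition}[Codes]\label{def:code}
A \emph{code} of size $k$ is a family $(x_i,D_i)_{i=1}^k$, where the decoding sets $D_i\subseteq\X$ are pairwise disjoint and the codeword $x_i$ belongs to $D_i$. For a generator $L$, the \emph{error rate} of $x_i$ is $L(x_i,D_i^c)$. We put
$$\eps_k(L):=\min_{(x_i,D_i)_{i=1}^k}\ \max_{1\le i\le k}L(x_i,D_i^c).$$
\end{definition}

The sequence $\eps_k(L)$ is non-decreasing in $k$. If $Q=P-I$ for a transition matrix $P$, the error rate of $x_i$ is the probability that one step of $P$ from $x_i$ is decoded wrongly. The following facts will be used repeatedly.

\begin{lemma}\label{lem:basic}
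Let $\mu$ be a target and $1\le k\le n$.
\begin{enumerate}
\item\label{it:mono} $\eps_k(Q)\le\eps_k(M_2(Q,\mu))$.
\item\label{it:form} $\cE_{M_2}(f)\le\sum_{x\ne y}\mu(x)Q(x,y)(f(x)-f(y))^2$ for every $f$.
\item\label{it:embed} Let $L$ be a $\mu$-reversible generator. Choose eigenfunctions $f_1\equiv1,f_2,\dots,f_k$, orthonormal in $\ell^2(\mu)$, for $\lambda_1(L),\dots,\lambda_k(L)$, and let $F=(f_1,\dots,f_k)^T:\X\to\R^k$. Then $\sum_x\mu(x)F(x)F(x)^T=I$, and every symmetric $k\times k$ matrix $A$ satisfies
\begin{equation}\label{eq:energy}
\sum_{x\neq y}\mu(x)L(x,y)|AF(x)-AF(y)|^2\le2\lambda_k(L)\sum_x\mu(x)|AF(x)|^2=2\lambda_k(L)\tr A^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Item \eqref{it:mono} holds because $M_2(x,y)\ge Q(x,y)$ for $x\neq y$. For item \eqref{it:form}, bound the maximum of the two flows by their sum. For item \eqref{it:embed}, each coordinate $f$ of $AF$ lies in the span of $f_1,\dots,f_k$, so that $\cE_L(f)\le\lambda_k(L)\mu(f^2)$. Summing over the coordinates gives \eqref{eq:energy}.
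\end{proof}

\section{The worst-case spectrum of $M_1$}\label{sec:M1}

We begin with the classical generator, which serves as a benchmark. Define
$$\delta_k(Q):=\min_{x_1,\dots,x_k\text{ distinct}}\ \max_{1\le i\le k}Q\big(x_i,\{x_1,\dots,x_{i-1}\}\big).$$
For a graph with unit rates, this is the least degeneracy of an induced subgraph on $k$ vertices.

\begin{theorem}\label{thm:M1}
If $Q$ is irreducible and reversible, then $\Lambda^{(1)}_k(Q)=\delta_k(Q)$ for $1\le k\le n$.
\end{theorem}

\begin{rk}\label{rk:M1}
Suppose that $Q$ is symmetric with exit rates at most $1$. For a set $S$ of size $i-1$ we have $\sum_{x\notin S}Q(x,S)\le i-1$. Choosing the $x_i$ greedily therefore gives
\begin{equation}\label{eq:M1bound}
\Lambda^{(1)}_k(Q)\le\frac{k-1}{n-k+1}.
\end{equation}
Thus no such proposal protects $M_1$ from having a number of slow modes proportional to $n$.
\end{rk}

\begin{proof}[Proof of Theorem \ref{thm:M1}]
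Let $\pi$ be the stationary distribution of $Q$ and $w=\mu/\pi$. Then $M_1(x,y)=Q(x,y)\min\{1,w(y)/w(x)\}$ for $x\ne y$.

Fix $\mu$ and write $\lambda=\lambda_k(M_1)$. Go through the states in non-increasing order of $w$, and retain $x$ if the total $Q$-rate from $x$ to the states already retained is at most $\lambda$. Let $S$ be the final retained set. Since $M_1(x,y)=Q(x,y)$ when $y$ precedes $x$, each $x\notin S$ has $M_1(x,S)>\lambda$. Hence every non-zero $f$ that vanishes on $S$ satisfies
$$\cE_{M_1}(f)\ge\sum_{x\notin S}\mu(x)M_1(x,S)f(x)^2>\lambda\,\mu(f^2).$$
If $|S|<k$, the span of the first $k$ eigenfunctions contains such an $f$, which is impossible. So $|S|\ge k$, and the first $k$ retained states show that $\delta_k(Q)\le\lambda$.

Conversely, list $\X$ as $x_1,\dots,x_n$ so that the first $k$ states attain $\delta_k(Q)$, and take $\mu(x_i)\propto\pi(x_i)\eta^i$. As $\eta\downarrow0$, the matrix $-M_1$ tends to a triangular matrix with diagonal entries $Q(x_i,\{x_1,\dots,x_{i-1}\})$. At least $k$ of these are at most $\delta_k(Q)$, and eigenvalues depend continuously on the matrix.
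\end{proof}

\section{The worst-case spectrum of $M_2$}\label{sec:M2}

Our main result is the following.

\begin{theorem}[Worst-case eigenvalues are error rates]\label{thm:main}
Let $Q$ be an irreducible generator, not necessarily reversible.
\begin{enumerate}
\item\label{it:same} For $1\le k\le n$,
$$\frac{1}{210}\,\eps_k(Q)\le\Lambda^{(2)}_k(Q)\le4\,\eps_k(Q).$$
\item\label{it:slack} For $1\le m\le k\le K\le n$,
$$\Big(1-4\,(m/k)^{1/3}\Big)\eps_m(Q)\le\Lambda^{(2)}_k(Q)\le\Big(1+\frac{12k}{K}\Big)\eps_K(Q).$$
\end{enumerate}
\end{theorem}

The lower bounds come from a statement about arbitrary reversible chains.

\begin{theorem}[A higher-order Dobrushin inequality]\label{thm:dob}
Let $L$ be a generator that is reversible with respect to a target $\mu$. For $1\le m\le k\le n$,
\begin{align}
\eps_k(L)&\le210\,\lambda_k(L),\label{eq:dob1}\\
\big(1-4\,(m/k)^{1/3}\big)\,\eps_m(L)&\le\lambda_k(L).\label{eq:dob2}
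\end{align}
\end{theorem}

\begin{rk}
The constant $4$ in item \eqref{it:same} is optimal. On a directed cycle of even length $n\ge4$ with unit rates we have $\eps_n=1$, while the alternating function has Rayleigh quotient $4$ for every target. We do not know the best constant in place of $210$, but it exceeds $1$. Indeed, the undirected $8$-cycle with unit rates has $\eps_3\ge1$ and $\lambda_3=2-\sqrt2$.
\end{rk}

\begin{rk}
The generators $\alpha M_1+(1-\alpha)M_2$, $0\le\alpha\le1$, are all $\ell^1$ projections of $Q$ onto the $\mu$-reversible generators \citep[Theorem 3.1]{CH20}. Their Dirichlet forms lie between $(1-\alpha)\cE_{M_2}$ and $\cE_{M_2}$. So for each $\alpha<1$, item \eqref{it:same} holds for them with $1/210$ replaced by $(1-\alpha)/210$. Note also that if $Q$ has exit rates at most $1$, then in stationarity $M_2$ makes at most $2$ jumps per unit time on average, for every target. We make no claim about the cost of simulating a jump.
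\end{rk}

We first deduce Theorem \ref{thm:main} from Theorem \ref{thm:dob}, and then prove \eqref{eq:dob1} and \eqref{eq:dob2} in turn.

\subsection{Proof of Theorem \ref{thm:main}}

For the lower bounds, apply Theorem \ref{thm:dob} to $L=M_2(Q,\mu)$ and use Lemma \ref{lem:basic}\eqref{it:mono}. For the upper bounds we may assume $k\ge2$. We turn a code into a target by weighting the codewords with the stationary distribution of the chain of decoding errors.

\begin{lemma}\label{lem:upper}
Given a code $(x_i,D_i)_{i=1}^k$, let $\ell_i=Q(x_i,D_i^c)$ and $b_i=\sum_{j\ne i}Q(x_i,D_j)$. Then $\Lambda_k^{(2)}(Q)\le\max_i(\ell_i+3b_i)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Let $\nu>0$ be the stationary distribution of the chain on $\{1,\dots,k\}$ with rates $B(i,j)=Q(x_i,D_j)+\eta$, $i\neq j$. For $f=\sum_ia_i\mathbf 1_{D_i}$,
\begin{align*}
\sum_i\nu_i\sum_{y\neq x_i}Q(x_i,y)(f(x_i)-f(y))^2
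&\le\sum_i\nu_i(\ell_i-b_i)a_i^2+2\sum_{i\ne j}\nu_iB(i,j)(a_i^2+a_j^2)\\
&=\sum_i\nu_ia_i^2\big(\ell_i+3b_i+4(k-1)\eta\big),
\end{align*}
where the equality uses the stationarity of $\nu$. Let $\mu$ tend, through targets, to the measure with mass $\nu_i$ at $x_i$. On the $k$-dimensional space of these functions $f$, the form $\mu(f^2)$ tends to the positive definite form $\sum_i\nu_ia_i^2$. The bound in Lemma \ref{lem:basic}\eqref{it:form} tends to the left side of the display. The Courant-Fischer theorem gives $\Lambda^{(2)}_k(Q)\le\max_i(\ell_i+3b_i)+4(k-1)\eta$, and we let $\eta\downarrow0$.
\end{proof}

Since $b_i\le\ell_i$, this proves the upper bound in item \eqref{it:same}. That bound implies the one in item \eqref{it:slack} when $K<2k-1$, so assume $K\ge 2k-1$. Take an optimal code of size $K$ and a uniformly random set $J$ of $2k-1$ of its indices. With $b_i^J=\sum_{j\in J\setminus\{i\}}Q(x_i,D_j)$,
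$$\E\sum_{i\in J}b_i^J\le\frac{(2k-1)(2k-2)}{K-1}\,\eps_K(Q)\le\frac{4k^2}{K}\,\eps_K(Q).$$
Fix a set $J$ for which the sum is at most its mean, and keep the $k$ indices with the smallest $b_i^J$. The largest retained value is at most $1/k$ times the sum. The resulting code has $\ell_i\le\eps_K(Q)$ and $b_i\le4k\eps_K(Q)/K$, and Lemma \ref{lem:upper} applies. \qed

\subsection{Proof of Theorem \ref{thm:dob}: codes of size exactly $k$}\label{sec:exact}

Let $\Delta$ be the compact convex set of positive semidefinite symmetric $k\times k$ matrices of trace $1$. By \eqref{eq:energy}, for each $A\in\Delta$ there is a state $x$ from which a jump changes $AF$ little in relation to $|AF(x)|$. We need one $A$ for which there are $k$ such states, in well separated directions. The next lemma provides it. It is a matrix analogue of the lemma of \cite{KKM29}, and the idea of making a set of directions isotropic by a linear map is in the spirit of \cite{For02}.

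\begin{lemma}\label{lem:select}
Let $F:\X\to\R^k$, and let $g_x:\Delta\to[0,\infty)$, $x\in\X$, be continuous. Suppose that for every $A\in\Delta$ the set $G(A)=\{x:g_x(A)>0\}$ is non-empty, and that $AF(x)\ne0$ for $x\in G(A)$. Then for each $\theta\in(0,\pi/16)$ there are $A\in\Delta$ and $x_1,\dots,x_k\in G(A)$ such that the vectors $AF(x_i)$ make pairwise angles greater than $\theta$.
\end{lemma}

\begin{proof}
Put $\beta=\pi/16$. Fix a continuous $\phi:[0,\pi]\to[0,1]$ that equals $1$ on $[0,\theta]$ and $0$ on $[\beta,\pi]$. For $A\in\Delta$ and $x,z\in G=G(A)$, let $u_x=AF(x)/|AF(x)|$ and let $d(x,z)$ be the angle between $u_x$ and $u_z$. Writing $g_x=g_x(A)$, define
$$w_x=\sum_{z\in G}g_z\,\phi(d(x,z))\,u_z,\qquad\Psi(A)=\sum_{x\in G}g_x\,w_xw_x^T .$$

\smallskip\noindent\emph{Step 1: there is $A\in\Delta$ with $\Psi(A)=cI$ and $c>0$.}
After expansion, each term of $\Psi$ is a product $g_xg_zg_v$ times a bounded matrix that is continuous wherever this product is positive. Hence $\Psi$ is continuous on $\Delta$. The matrix $\Psi(A)$ is positive semidefinite, and it is non-zero because $\langle w_x,u_x\rangle\ge g_x>0$. It vanishes on $\ker A$, because each $w_x$ lies in the range of $A$.

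Let $\Pi$ be the nearest-point projection onto $\Delta$ in the Frobenius norm. By Brouwer's theorem there is $A\in\Delta$ with $A=\Pi(A-\Psi(A))$. Writing $\Psi=\Psi(A)$, this says that
$$\tr(\Psi A)\le\tr(\Psi A')\quad\text{for all }A'\in\Delta .$$
Thus $\tr(\Psi A)=c$, the least eigenvalue of $\Psi$. Since $\Psi-cI$ and $A$ are positive semidefinite, it follows that $(\Psi-cI)A=0$. So $\Psi$ equals $c$ on the range of $A$ and $0$ on its kernel. As $\Psi\ne0$, we have $c>0$. Then $\Psi$ is invertible, $\ker A=\{0\}$ and $\Psi=cI$. We fix this $A$ from now on.

\smallskip\noindent\emph{Step 2: two kinds of clusters.}
For $x\in G$ let $N(x)=\{z\in G:d(x,z)<\beta\}$. Call $x$ \emph{wide} if $N(x)$ contains two points at distance greater than $\theta$. Let $G_0$ be the set of $x\in G$ for which $N(x)$ contains no wide point.

Suppose that $x\in G_0$ and $z\in N(x)$. Then $N(x)$ and $N(z)$ have diameter at most $\theta$, and both contain $x$ and $z$. Hence $N(z)=N(x)$, $z\in G_0$, and $w_z=\sum_{v\in N(x)}g_vu_v=w_x$. So $G_0$ splits into classes of the form $N(x)$, say $a$ of them, and each class is at distance at least $\beta$ from the rest of $G$. The contribution of one class to $\Psi$ has rank one and is dominated by $cI$, so its trace is at most $c$. Therefore
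\begin{equation}\label{eq:tight}
\sum_{x\in G_0}g_x|w_x|^2\le ca .
\end{equation}

Next let $T$ be a maximal set of wide points with pairwise distances at least $3\beta$. If $x\in G\setminus G_0$, then all of $N(x)$ lies within distance $\beta$ of a single wide point. This is $x$ itself if $x$ is wide, and otherwise any wide point of $N(x)$. By the maximality of $T$, all of $N(x)$ lies within distance $4\beta=\pi/4$ of some $t\in T$. As $w_x$ is a non-negative combination of the $u_z$ with $z\in N(x)$, we get $\langle w_x,u_t\rangle\ge|w_x|/\sqrt2$. Consequently
\begin{equation}\label{eq:wide}
\sum_{x\in G\setminus G_0}g_x|w_x|^2\le2\sum_{t\in T}u_t^T\Psi u_t=2c|T| .
\end{equation}

\smallskip\noindent\emph{Step 3: counting.}
Adding \eqref{eq:tight} and \eqref{eq:wide} and using $\tr\Psi=ck$, we find $k\le a+2|T|$. Select one point from each class of $G_0$. For each $t\in T$, select two points of $N(t)$ at distance greater than $\theta$. These two points are not in $G_0$, since they are within distance less than $\beta$ of the wide point $t$. Points selected for different elements of $T$ are more than $\beta$ apart. We have thus found $a+2|T|\ge k$ points of $G$ with pairwise distances greater than $\theta$.
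\end{proof}

We now prove \eqref{eq:dob1}. Let $F$ be as in Lemma \ref{lem:basic}\eqref{it:embed}, fix $\kappa>2\lambda_k(L)$ and $\theta\in(0,\pi/16)$, and put
$$g_x(A)=\Big(\kappa|AF(x)|^2-\sum_{y\ne x}L(x,y)|AF(x)-AF(y)|^2\Big)_+ .$$
By \eqref{eq:energy}, $\sum_x\mu(x)g_x(A)\ge(\kappa-2\lambda_k(L))\tr A^2>0$. Also, $g_x(A)>0$ forces $AF(x)\ne0$. Take $A$ and $x_1,\dots,x_k$ from Lemma \ref{lem:select}, and define
$$D_i=\big\{y:\ |AF(y)-AF(x_i)|<\sin(\theta/2)\,|AF(x_i)|\big\}.$$
Then $x_i\in D_i$. For $y\in D_i$ the vector $AF(y)$ is non-zero and makes an angle less than $\theta/2$ with $AF(x_i)$, so the sets $D_i$ are disjoint. Since $g_{x_i}(A)>0$,
$$L(x_i,D_i^c)\sin^2(\theta/2)\,|AF(x_i)|^2\le\sum_{y\ne x_i}L(x_i,y)|AF(x_i)-AF(y)|^2<\kappa|AF(x_i)|^2 .$$
Letting $\kappa\downarrow2\lambda_k(L)$ and $\theta\uparrow\pi/16$ gives $\eps_k(L)\le2\lambda_k(L)/\sin^2(\pi/32)$, and $2/\sin^2(\pi/32)<210$. \qed

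\subsection{Proof of Theorem \ref{thm:dob}: smaller codes}

To prove \eqref{eq:dob2} we use Shannon's method of random coding and expurgation in the spectral embedding. Let $s=(m/k)^{1/3}$. We may assume that $s<1/4$. Since $f_1\equiv1$, the map $F$ does not vanish, and we can set
$$u_x=\frac{F(x)}{|F(x)|},\qquad p(x)=\frac{\mu(x)|F(x)|^2}{k},\qquad t_{xy}=\max\{\langle u_x,u_y\rangle,0\}.$$
Then $p$ is a probability distribution with $\sum_xp(x)\langle u_x,v\rangle^2=1/k$ for every unit vector $v$. Hence
\begin{equation}\label{eq:cap}
p\{x:\langle u_x,v\rangle\ge t\}\le\frac1{kt^2},\qquad t>0.
\end{equation}
Moreover $|F(x)-F(y)|^2\ge(|F(x)|^2+|F(y)|^2)(1-t_{xy})$. Reversibility and \eqref{eq:energy} with $A=I$ then give
\begin{equation}\label{eq:angular}
\sum_{x\ne y}p(x)L(x,y)(1-t_{xy})\le\lambda_k(L).
\end{equation}

Draw $N=\lceil s^2k\rceil$ independent states $X_1,\dots,X_N$ from $p$, and consider the disjoint sets
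$$D_i=\big\{y:\langle u_y,u_{X_i}\rangle>\langle u_y,u_{X_j}\rangle\text{ for all }j\ne i\big\}.$$
Let $E_i$ be the event that $\langle u_{X_i},u_{X_j}\rangle<1/2$ for all $j\ne i$. By \eqref{eq:cap} and $N-1<s^2k$, we have $\PP(E_i^c)\le4s^2\le s$. On $E_i$, the set $D_i$ contains every $y$ such that $u_y$ is within angle $\pi/6$ of $u_{X_i}$, and in particular it contains $X_i$. We claim that
\begin{equation}\label{eq:claim}
\PP(E_i,\ y\notin D_i\mid X_i=x)\le\frac{1-t_{xy}}{1-s}.
\end{equation}
Write $t=t_{xy}$. If $t\le s$, the right side is at least $1$. If $t\ge\sqrt3/2$, the left side is $0$. In the remaining case, \eqref{eq:cap} bounds the left side by $s^2/t^2$, and it suffices that $t^2(1-t)\ge s^2(1-s)$. This holds because $t^2(1-t)$ is unimodal on $[0,1]$ and exceeds $1/10>s^2$ at $t=\sqrt3/2$.

By \eqref{eq:angular} and \eqref{eq:claim}, $\E[L(X_i,D_i^c);E_i]\le\lambda_k(L)/(1-s)$. Fix $r>\lambda_k(L)/((1-s)(1-2s))$. Markov's inequality yields
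$$\PP\big(E_i,\ L(X_i,D_i^c)\le r\big)\ge1-s-(1-2s)=s .$$
So in some outcome this event occurs for at least $sN\ge m$ indices. They form a code, and $\eps_m(L)\le r$. Since $(1-s)(1-2s)\ge1-4s$, this proves \eqref{eq:dob2}. \qed

\section{Examples}\label{sec:ex}

For $t>0$, let $N_j(Q,t)$ be the largest number of eigenvalues of $-M_j(Q,\mu)$ in $[0,t)$ that any target produces. Equivalently,
$$N_j(Q,t)=\max\{k:\Lambda^{(j)}_k(Q)<t\}.$$
We estimate this count for two families of proposals.

\subsection{Product proposals and Shannon capacity}

Let $P$ be an irreducible aperiodic transition matrix on a finite alphabet $\mathcal A$. On $\X=\mathcal A^d$ consider $Q_d=P^{\otimes d}-I$, which proposes to move all coordinates independently. The target is arbitrary and need not be a product. Let $C$ be the capacity of the channel $P$, that is, the maximal mutual information between input and output. When the maximizing input distribution is unique, the dispersion $V$ is the variance of $\log(P(X,Y)/q(Y))$ under that input, where $q$ is the law of the output $Y$.

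A \emph{channel code} is as in Definition \ref{def:code}, except that $x_i$ need not belong to $D_i$ and codewords may repeat. Let $k^*(d,t)$ be the largest size of a channel code with $P^{\otimes d}(x_i,D_i^c)\le t$ for all $i$. For every $t\in(0,1)$ we have $\log k^*(d,t)=dC+o(d)$ \citep{Sha48,Wol57}. If the maximizing input is unique and $V>0$, then
\begin{equation}\label{eq:strassen}
\log k^*(d,t)=dC+\sqrt{dV}\,\Phi^{-1}(t)+o(\sqrt d),
\end{equation}
where $\Phi$ is the standard normal distribution function \citep{Str62,PPV10}.

\begin{proposition}[Slow modes of product proposals]\label{prop:shannon}
Fix $t\in(0,1)$ and let $d\to\infty$.
\begin{enumerate}
\item $\log N_2(Q_d,t)=dC+o(d)$.
\item If the maximizing input is unique and $V>0$, then
$$\log N_2(Q_d,t)=dC+\sqrt{dV}\,\Phi^{-1}(t)+o(\sqrt d).$$
\item If $P$ is symmetric, then $N_1(Q_d,t)\ge\frac{t}{1+t}|\mathcal A|^d$ for every $d$.
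\end{enumerate}
\end{proposition}

For instance, suppose that the proposal flips each of $d$ bits with probability $p\in(0,1/2)$, and let $h$ be the binary entropy in bits. A target can give $M_1$ a constant times $2^d$ eigenvalues below $t$. For $M_2$ the largest possible number is $2^{(1-h(p))d+o(d)}$. At $p=1/2$ we recover an independence proposal, which has capacity zero.

\begin{proof}
Item (3) follows from \eqref{eq:M1bound}. For the other two, write $N=N_2(Q_d,t)$ and fix $0<t'<t<t''<1$. Choose $c>64$, independent of $d$, with $(1-4c^{-1/3})t''\ge t$ and $(1+12/c)t'<t$. We show that
\begin{equation}\label{eq:sandwich}
\frac{1-t'}{6c}\,k^*(d,t')\le N\le2c\,k^*(d,t'').
\end{equation}
Items (1) and (2) then follow from the quoted coding theorems, on letting $t'\uparrow t$ and $t''\downarrow t$.

Let $m=\lfloor N/c\rfloor$. If $m\ge1$, Theorem \ref{thm:main}\eqref{it:slack} gives $\eps_m(Q_d)<t''$. Every code is a channel code, so $m\le k^*(d,t'')$. As $k^*(d,t'')\ge1$, the upper bound in \eqref{eq:sandwich} holds in all cases.

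Now take a channel code of size $k^*(d,t')$ with error probabilities at most $t'$. A word can occur in it at most $1/(1-t')$ times, so we can pass to at least $(1-t')k^*(d,t')$ distinct codewords. Draw an arrow $i\to j$ when $j\ne i$ and $x_i\in D_j$. All out-degrees are at most $1$, so this graph is $3$-colourable. Keep a largest colour class and replace $D_i$ by $D_i\cup\{x_i\}$. The sets remain disjoint. We obtain a code of size $K\ge(1-t')k^*(d,t')/3$, and $\eps_K(Q_d)\le t'$. By Theorem \ref{thm:main}\eqref{it:slack}, $N\ge\max\{1,\lfloor K/c\rfloor\}\ge K/(2c)$.
\end{proof}

\subsection{Random walk proposals and packings of graphs}

Let $H$ be a connected simple graph on $\X$, and let $Q$ have rate $1$ in both directions along each edge. Write $\alpha(H)$ for the independence number. Write $\rho(H)$ for the packing number, which is the largest number of vertices with pairwise disjoint closed neighbourhoods.

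\begin{proposition}[Slow modes of random walk proposals]\label{prop:graph}
We have
$$N_1(Q,t)=\alpha(H)\quad\text{for }0<t\le1,\qquad N_2(Q,t)=\rho(H)\quad\text{for }0<t\le\tfrac1{210}.$$
Moreover, $N_2(Q,1-\eta)<(4/\eta)^3(\rho(H)+1)$ for $0<\eta<1$.
\end{proposition}

\begin{proof}
Both $\delta_k(Q)$ and $\eps_k(Q)$ are integers. The first vanishes exactly when $k\le\alpha(H)$, and the second exactly when $k\le\rho(H)$. The two identities follow from Theorem \ref{thm:M1} and Theorem \ref{thm:main}\eqref{it:same}. If $(4/\eta)^3(\rho(H)+1)\le k\le n$, then Theorem \ref{thm:main}\eqref{it:slack} with $m=\rho(H)+1$ gives $\Lambda_k^{(2)}(Q)\ge1-\eta$.
\end{proof}

On the hypercube of dimension $d=2^r-1$, for example, $\alpha(H)=2^{d-1}$ and $\rho(H)=2^d/(d+1)$. Targets that concentrate on a Hamming code create the largest possible number of eigenvalues of $-M_2$ near zero.

\begin{rk}
For the uniform target, $-M_2$ is the Laplacian of $H$. \cite{HJT16} proved that the number of Laplacian eigenvalues in $[0,1)$ is at most the domination number. \cite{CJT17} observed that this fails for the smaller parameter $\rho(H)$. Proposition \ref{prop:graph} shows that the bound by $\rho(H)$ does hold on $[0,1/210)$, and that it holds on $[0,1-\eta)$ up to a factor depending only on $\eta$.
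\end{rk}

\end{document}
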